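# MATÉRN INTERPOLATION FOR LINE SEARCH: SATURATION OF THE LOCAL CONVERGENCE RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the line search that interpolates $f$ and its first $s-1$ derivatives by a fixed Matérn kernel of noninteger smoothness $\nu>\max(2,s)$, and moves to a stationary point of the interpolant. Suppose that the most recent points kept carry more than $\nu$ pieces of data. At a nondegenerate minimizer of a generic smooth function, the worst-case local rate is then exactly the root of the classical indicial equation, cut off after $\nu+\operatorname{dist}(\nu,\mathbb Z)$ pieces. Keeping more points, even all of them, does not raise it. For $\nu=5/2$ the rate is $1.3247\ldots$ with values alone. With values and slopes it is $1.618\ldots$, below that of the two-point cubic fit. The natural cubic spline through all previous values converges at best linearly from an open set of starting points.

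**KEY WORDS:** Nonpolynomial interpolation, Kriging, Splines, Convergence rates, Lower bounds, Line search

## 1. INTRODUCTION

An interpolation line search looks for a solution $\alpha$ of

$$f'(x)=0 \tag{1}$$

by fitting a function $T$ to $f,f',\dots,f^{(s-1)}$ at the last $n+1$ iterates and solving $T'=0$. For polynomial $T$, Tamir [12] found the rate of convergence to be the positive root of

$$t^{n+1}-(s-1)t^n-s\sum_{j=0}^{n-1}t^j=0 . \tag{2}$$

This root increases with $n$, to $1.618\ldots$ for $s=1$ and to $2.414\ldots$ for $s=2$. Barzilai and Ben-Tal [1] obtained the same equation for nonpolynomial interpolation, and concluded that the choice of interpolating function does not affect the rate. Their argument needs the derivatives of $T$ of orders $r=s(n+1)$ and $r+1$ to stay bounded during the run.

We ask how far this conclusion extends to kernel interpolation, or kriging, the standard nonpolynomial way of using all previous data. Repeated minimization of a kernel interpolant is discussed by Jones [5]. Labryga, Prusina and Laue [8] base a line search on the Matérn kernel with $\nu=5/2$, in order not to discard old values and slopes.

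The rates known to us for such methods are global. Bull [4] and Kim and Sanz-Alonso [7] obtain algebraic rates for Matérn kernels, and Yarotsky [15] obtains exponential convergence for the Gaussian kernel and analytic $f$. The gain in interpolation accuracy for smooth $f$, and its saturation, are studied in terms of the fill distance by Karvonen, Santin and Wenzel [6] and Wenzel [14]. The iterates of a line search accumulate at one point, so their fill distance does not tend to zero.

We now define the algorithm. The Matérn kernel is $\Phi(t)=c_\nu|t|^\nu K_\nu(|t|)$, where $K_\nu$ is the modified Bessel function and $c_\nu>0$. Fix $s\ge1$, a memory $n\le\infty$, and a finite set $F$, possibly empty, which represents an initial design. At iteration $i$ the *nodes* are the points of $F$ and the $x_j$ with $\max(0,i-n)\le j\le i$. We let $T$ be the unique linear combination of the functions $\Phi^{(l)}(\cdot-y)$, with $y$ a node and $l<s$, such that

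$$T^{(l)}(y)=f^{(l)}(y)\qquad\text{for all nodes }y\text{ and }0\le l<s. \tag{3}$$

The next point $x_{i+1}$ is the zero of $T'$ nearest to $x_i$.

Put $e_i=x_i-\alpha$ and $\ell_i=\log(1/|e_i|)$. The Q- and R-rates [9] of a superlinearly convergent run are $\liminf \ell_{i+1}/\ell_i$ and $\liminf\ell_i^{1/i}$. By the *rate of the algorithm* we mean the infimum of the R-rates of its runs that converge to $\alpha$ without repeating a node.

Let $\beta=\nu+\operatorname{dist}(\nu,\mathbb Z)$ and $q=\lfloor\nu/s\rfloor$. For noninteger $\nu>\max(2,s)$, every $n\ge q$, and generic smooth $f$ with $f''(\alpha)>0$, we show that this rate is the positive root $p$ of

$$t^{q+1}-(s-1)t^q-s\sum_{j=1}^{q-1}t^j-(\beta-qs)=0 . \tag{4}$$

The main point is that the rate is no larger than $p$. We show that an old node multiplies the leading term of the interpolation error by a nonzero constant, where a polynomial fit would gain a power of that node's distance from $\alpha$. A constant factor per node does not change a superlinear rate.

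Sections 2 and 3 bound the interpolation error from above and from below. Section 4 derives the rate. Section 5 treats cubic splines and $\nu=3/2$, and section 6 discusses consequences and limitations.

## 2. AN UPPER BOUND FOR THE INTERPOLATION ERROR

The following is assumed throughout sections 2–4.

**Assumption 1** $\nu>\max(2,s)$ is not an integer; $n\ge q$; $f$ has $\lfloor\nu\rfloor+2$ continuous derivatives; $f'(\alpha)=0<f''(\alpha)$; $\alpha\notin F$.

We take $\alpha=0$. Since only bounded sets of nodes occur, we also take $f$ to have compact support. Write

$$m=\lfloor\nu\rfloor,\quad H=\nu-m,\quad d=\min(H,1-H),\quad \kappa=H+d=\min(2H,1),\quad k=qs .$$

Then $\beta=m+\kappa$ and $\max(2,s)\le k\le m<k+s$.

Let $E=f-T$. Let $\zeta_1,\zeta_2,\dots$ list the nodes by increasing modulus, each $s$ times, and put $\rho_0=|\zeta_{m+1}|$. Zeros are counted with multiplicity, and square brackets denote divided differences. Constants $C$ depend only on $\nu,s,f,F$. We fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$.

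We use the following standard facts [13]. The function $\Phi$ is the reproducing kernel of the Sobolev space $W_2^{\nu+1/2}(\mathbb R)$, with $\|u\|^2$ proportional to $\int(1+\xi^2)^{\nu+1/2}|\hat u|^2$. If $\Lambda$ is a combination of data functionals, its *representer* $\psi(x)=\Lambda^y\Phi(x-y)$ satisfies $\langle\psi,u\rangle=\Lambda u$. The function $T$ is the orthogonal projection of $f$ on the representers, and is the interpolant of least norm. In particular $\|T\|,\|E\|\le\|f\|$. The series for $K_\nu$ gives $\Phi(t)=g(t^2)+|t|^{2\nu}h(t^2)$ with $g,h$ entire and $h(0)\neq0$.

If $u$ is supported in an interval of length $O(t)$, with $t=O(1)$, scaling gives

$$|u^{(l)}|\le At^{-l}\ \ (0\le l\le m+2)\quad\Longrightarrow\quad\|u\|\le CAt^{-\nu}. \tag{5}$$

Let $|u|_\rho$ be the infimum of $\|w\|$ over all $w$ such that $w-u$ is a polynomial of degree at most $m$ on $[-\rho,\rho]$. By Sobolev's embedding, $u^{(m)}$ is $H$-Hölder on this interval with constant $C|u|_\rho$. So if $u$ has $m+1$ zeros there, Rolle's theorem gives

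$$|u^{(l)}(x)|\le C|u|_\rho\,\rho^{\nu-l}\qquad(|x|\le\rho,\ l\le m). \tag{6}$$

Applying (5) to $\chi(\cdot/\rho)$ times the Taylor remainder of $u$ gives, for $\rho\le1$,

$$|u|_\rho\le C\rho^{1-H}\max_{|x|\le2\rho}\big(|u^{(m+1)}|+\rho|u^{(m+2)}|\big). \tag{7}$$

Finally, if $u$ vanishes at $\zeta_1,\dots,\zeta_l$, then $u'$ has at least $j-1$ zeros of modulus at most $|\zeta_j|$ for each $j\le l$. Hence

$$|u'(0)|\le|\zeta_2\cdots\zeta_l|\max_{|x|\le|\zeta_l|}|u^{(l)}(x)| . \tag{8}$$

**Theorem 1** For any $N\ge q+1$ nodes with $\rho_0\le1$, we have $|E^{(m)}|\le C^N\rho_0^\kappa$ on $[-\rho_0,\rho_0]$, and

$$|E'(0)|\le C^N|\zeta_2\cdots\zeta_m|\,|\zeta_{m+1}|^\kappa . \tag{9}$$

*Proof.* By (6) and (8), it suffices to prove $|E|_{\rho_0}\le C^N\rho_0^d$.

*Step 1.* If $u$ has $m+1$ zeros in $[-R,R]$ and $R\le1$, then

$$\|\chi(\cdot/R)\,u\|\le C|u|_{2R}. \tag{10}$$

Indeed, by (6), $u_R(x)=R^{-\nu}u(Rx)$ is bounded by $C|u|_{2R}$ on $(-2,2)$. The Sobolev–Slobodeckij seminorm of order $\nu+1/2$ is invariant under this scaling and vanishes on polynomials of degree $m$. Thus the $W_2^{\nu+1/2}(-2,2)$ norm of $u_R$ is at most $C|u|_{2R}$. Multiplying by $\chi$ and scaling back gives (10).

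*Step 2.* Let $R\le1$, and let $\psi$ be the representer of

$$\Lambda=\sum_{l=0}^m b_l[\zeta_1,\dots,\zeta_{l+1}]+\Lambda',$$

where $\Lambda'$ involves only nodes of modulus at least $R$. We claim that

$$|\psi|_\rho\le C(\rho/R)^d\|\psi\|\qquad(\rho\ge\rho_0). \tag{11}$$

This is trivial unless $\rho\le R/8$. Put $\chi_R(y)=\chi(2y/R)$ and $\Phi_1(t)=\chi(t)|t|^{2\nu}h(t^2)$. Then $\Phi_0=\Phi-\Phi_1$ is a Schwartz function, and $|\Phi_1^{(l)}(t)|\le C_l|t|^{2\nu-l}$ for all $l$ and $t\ne0$. Split $\psi=\psi_0+\psi_1$, where

$$\psi_0(x)=\Lambda^y\big\{\Phi_0(x-y)+(1-\chi_R(y))\Phi_1(x-y)\big\},$$

$$\psi_1(x)=\sum_{l=0}^m b_l[\zeta_1,\dots,\zeta_{l+1}]^y\,\Phi_1(x-y).$$

Let $|x|\le R/4$ and $l\in\{m+1,m+2\}$. Cut the function $y\mapsto(1-\chi_R(y))\Phi_1^{(l)}(x-y)$ into smooth dyadic pieces on $|y|\asymp t$, with $t\gtrsim R$. By (5), each piece has norm at most $Ct^{\nu-l}$. Summing gives $|\psi_0^{(l)}(x)|\le CR^{\nu-l}\|\psi\|$, so by (7),

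$$|\psi_0|_\rho\le C(\rho/R)^{1-H}\|\psi\|.$$

Now let $l\le m$. Applying $\Lambda$ to $\chi_R(y)\prod_{j\le l}(y-\zeta_j)$ and using (5) gives $|b_l|\le CR^{l-\nu}\|\psi\|$. Dyadic pieces on $|t|\lesssim\rho$ show that $\|\chi(\cdot/(2\rho))\Phi_1^{(l)}\|\le C\rho^{\nu-l}$. The divided difference multiplying $b_l$ is, up to a constant, an average of the translates $\Phi_1^{(l)}(\cdot-y)$ with $|y|\le\rho$. Hence $|\psi_1|_\rho\le C(\rho/R)^H\|\psi\|$, and (11) follows.

*Step 3.* Let $Q=\sup_{\rho\ge\rho_0}\rho^{-d}|E|_\rho$. At first, impose only the conditions at $\zeta_1,\dots,\zeta_{m+1}$ and at the nodes of modulus at least $1$. Then $Q\le C$, by (7) for $f$ and by (11) with $R=1$ for $T$.

Impose the remaining conditions node by node, in order of decreasing modulus. At a node of modulus $R$, the change $\psi$ in $T$ is the least-norm interpolant of the current error $E$ on the enlarged data. The function $\chi(\cdot/R)E$ has the same data, so $\|\psi\|\le CQR^d$ by (10). By (11), $Q$ grows by at most a constant factor. There are at most $N$ such steps. □

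## 3. A LOWER BOUND FOR THE INTERPOLATION ERROR

We will show that (9) is sharp when the nodes approach $0$ rapidly. On the scale of one node, all smaller nodes then appear to sit at $0$. We first study the resulting two-point problem.

Let $\pi[\xi_0,\dots,\xi_m]$ be the distribution of $\sum\tau_j\xi_j$, with $\tau$ uniform on the simplex. By the Hermite–Genocchi formula,

$$m!\,[\xi_0,\dots,\xi_m]u=\int u^{(m)}\,d\pi[\xi_0,\dots,\xi_m].$$

Unless all the $\xi_j$ coincide, this measure has a B-spline density bounded by $m/(\max\xi_j-\min\xi_j)$; see [2].

For a compactly supported signed measure $\sigma$, put

$$I(\sigma)=\iint|x-y|^{2H}\,d\sigma(x)\,d\sigma(y).$$

If $\sigma\ne0$ has total mass zero, then $I(\sigma)=-C_H\int|\hat\sigma(\xi)|^2|\xi|^{-1-2H}d\xi<0$ (cf. Schoenberg [11]).

A *mode* is a function $U(x)=ax+b|x|^{2H}$, where $a=0$ if $H<1/2$ and $b=0$ if $H>1/2$. Modes are positively homogeneous of degree $\kappa$, and we put $|U|=\max|U(\pm1)|$. A function has *leading mode* $U$ if it equals $U(x)+o(|x|^\kappa)$ as $x\to0$.

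For $m+1-s\le\mu\le m+1$, let $\Sigma_\mu$ be the span of the measures $\pi[0,\dots,0,1,\dots,1]$ with at most $\mu$ zeros and at most $s$ ones. These measures are linearly independent. The one with $l\ge1$ ones has density proportional to $x^{l-1}(1-x)^{m-l}$ on $[0,1]$. The point mass at $0$ occurs only for $\mu=m+1$.

Given a mode $U=ax+b|x|^{2H}$, problem $P_\mu(U)$ asks for $a_0\in\mathbb R$ and $\sigma\in\Sigma_\mu$ such that

$$v(x)=a_0+ax+\int|x-y|^{2H}d\sigma(y),\qquad \sigma(\mathbb R)=b,\qquad\int v\,d\pi=0\ \ (\pi\in\Sigma_\mu). \tag{12}$$

This is a square linear system. It is nonsingular, since $U=0$ forces $I(\sigma)=0$, and hence $\sigma=0$ and $a_0=0$. The last condition in (12) says that $v=Y^{(m)}$ for a function $Y$ with a $\mu$-fold zero at $0$ and an $s$-fold zero at $1$.

**Theorem 2**

(a) For problem $P_k$, the linear functional $\Psi(U)=Y^{(k)}(0)$ is not identically zero.

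(b) There is a number $\theta\neq0$ with the following property for problem $P_{m+1}$. If $H\ne1/2$, the leading mode of $v$ is $\theta U$. If $H=1/2$, it takes the value $\theta U(1)$ at $1$ and the value $U(-1)$ at $-1$.

*Proof.* We use a dilation identity in the manner of Rellich and Pohozaev [10]. Suppose that $\mu\le m$, or that $\mu=m+1$ and $H>1/2$. In both cases $v\in C^1$. We claim that

$$Y^{(\mu)}(0)\ne0\quad\text{if exactly one of }a,b\text{ is nonzero.} \tag{13}$$

Suppose $Y^{(\mu)}(0)=0$. Then $(x-1)Y'$ also has a $\mu$-fold zero at $0$ and an $s$-fold zero at $1$. Its $m$-th derivative $(x-1)v'+mv$ therefore integrates to zero against $\sigma$, as does $v$. Symmetrizing the double integral in $\int(x-1)v'\,d\sigma$, we obtain

$$a\int(x-1)\,d\sigma+H\,I(\sigma)=0,\qquad a_0b+a\int x\,d\sigma+I(\sigma)=0 .$$

If $b=0$, these equations give $(1-H)I(\sigma)=0$, so $\sigma=0$. Then $Y$ is a polynomial of degree at most $m+1$ with $\mu+1+s\ge m+2$ zeros. Hence $a=0$, a contradiction.

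If $a=0$, we may take $b=1$, and the equations give $I(\sigma)=0$ and $a_0=0$. Take $\pi\in\Sigma_\mu$ with a probability density. Then

$$I(\pi-\sigma)=I(\pi)-2\int v\,d\pi+I(\sigma)=I(\pi)>0,$$

although $\pi-\sigma$ has mass zero. This proves (13), and (a) follows.

For (b) with $H>1/2$, the leading mode is $Y^{(m+1)}(0)\,x$, and (13) applies.

For $H<1/2$, the leading mode is $\sigma(\{0\})|x|^{2H}$. If it vanished for some $U\neq0$, then $\sigma$ would solve $P_m(U)$ with $Y^{(m)}(0)=0$, contrary to (13).

For $H=1/2$, we have $v'=a-b$ on $x<0$, which gives the value at $-1$. On $(0,1)$,

$$v'(x)=U(1)-2\sigma((x,1])=U(1)+\sum_{l=m+1-s}^{m}d_l(1-x)^l$$

for some coefficients $d_l$. The exponents in the sum are positive because $s\le m$. By Rolle's theorem, $v'$ has $s$ distinct zeros in $(0,1)$. If $U(1)=0$, Descartes' rule of signs forces this polynomial to vanish identically. If $U(1)\neq0$, the rule allows no further zero with $x<1$, so $v'(0+)\ne0$. By linearity, $v'(0+)=\theta U(1)$ with $\theta\ne0$. □

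The problem with its node at $-1$ is obtained by reflection.

The interpolant does not depend on $c_\nu$. Since $(-1)^m\Phi^{(2m)}$ has its maximum at $0$, we may choose $c_\nu$ so that

$$(-1)^m\Phi^{(2m)}(t)=G(t)-|t|^{2H},\qquad G\in C^2. \tag{14}$$

Let $T_*$ be the least-norm function that matches the data at $F$ and matches $f,\dots,f^{(m)}$ at $0$. By (14),

$$(f-T_*)^{(m)}(x)=S_*(x)+c_*|x|^{2H},\qquad S_*\in C^1,\quad S_*(0)=0,$$

where $c_*$ is the coefficient in $T_*$ of the representer of $u\mapsto u^{(m)}(0)$. Let $U_*$ be the leading mode of this function, and put $A_\pm=U_*(\pm1)$.

**Assumption 2** $A_+A_-\ne0$. If $H=1/2$, write $\Psi(U)=\gamma_1U(1)+\gamma_2U(-1)$; we then also require $\gamma_1A_\pm+\gamma_2\theta^jA_\mp\ne0$ for all integers $j$.

This is what we mean by *generic*. The condition involves only the data at $F$ and $f(0),\dots,f^{(m+1)}(0)$, and it holds on an open dense set of these numbers, of full measure. To see this, fix all of them except the last two. The number $c_*$ does not depend on $f^{(m+1)}(0)$, and it depends on $f^{(m)}(0)$ through a diagonal entry of an inverse Gram matrix, which is positive. Also, $f^{(m+1)}(0)$ enters $S_*'(0)$ with coefficient $1$. Thus

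$$(f^{(m)}(0),f^{(m+1)}(0))\mapsto(c_*,S_*'(0))$$

is an affine bijection, and Assumption 2 excludes a closed countable union of lines.

Call the nodes *$\delta$-graded* if those outside $F$ are $y_1,\dots,y_N$, with $N\ge q+1$, and their moduli $t_j=|y_j|$ satisfy

$$0<t_j\le\delta^{\,j^2}t_{j-1}\quad(1\le j\le N),\qquad t_0=1 .$$

**Theorem 3** Under Assumption 2, there is a $\delta>0$ such that all $\delta$-graded sets of nodes satisfy

$$|E'(0)|\ge C^{-N}|\zeta_2\cdots\zeta_m|\,|\zeta_{m+1}|^\kappa . \tag{15}$$

*Proof.* Let $M=N-q$, so that $\zeta_{k+1}=\dots=\zeta_{k+s}=y_M$. The symbol $o(1)$ refers to $\delta\to0$, uniformly in the nodes and in $N$. We write $\varepsilon_j=\delta^{\eta j^2}$. Here $\eta>0$ depends only on $\nu$, and is decreased finitely many times.

*Step 1. A representation of the error.* Put

$$\pi_{jl}=\pi[\zeta_1,\dots,\zeta_{m+1-l},\underbrace{y_j,\dots,y_j}_{l}],$$

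where $1\le l\le s$ for $j<M$, and $m+1-k\le l\le s$ for $j=M$. The corresponding functionals, the $[\zeta_1,\dots,\zeta_l]$ with $l\le m$, and the data at $F$ form a triangular basis of the data functionals. So $T$ is the representer of

$$\Lambda u=\Lambda_0u+\sum_{j=1}^M\int u^{(m)}d\sigma_j,\qquad\sigma_j=\sum_lc_{jl}\pi_{jl},$$

where $\Lambda_0$ combines the functionals of the last two kinds.

For each admissible pair $j,l$, apply $\Lambda$ to $((x-y_j)/t_j)^{l-1}\chi(8(x-y_j)/t_j)$. By (5), the result is $O(t_j^{-\nu})$. Only the $\pi_{jl'}$ with $l'\ge l$ contribute. They give $O(t_j^{-m})$, and $\pi_{jl}$ gives a quantity of exactly this order. Solving the triangular system, we get

$$|c_{jl}|\le Ct_j^{-H}. \tag{16}$$

Let $c=\sum_j\sigma_j(\mathbb R)$. The derivatives of $\Phi$ up to order $2m$ are $\kappa$-Hölder. So moving all the mass of the $\sigma_j$ to $0$ changes $T$ by $O(\sum t_j^{\kappa-H})=o(1)$ in $C^m$. The conditions at $F$ and $[\zeta_1,\dots,\zeta_l]E=0$, $l\le m+1$, therefore give a linear system for $c$ and the coefficients of $\Lambda_0$ that tends to the nonsingular system defining $T_*$. Hence these numbers tend to those of $T_*$.

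By (14), $E^{(m)}(x)=S(x)+\sum_j\int|x-y|^{2H}d\sigma_j(y)$, where

$$S(x)=f^{(m)}(x)-\Lambda_0^y\Phi^{(m)}(x-y)-cG(x)-\sum_j\int\big(G(x-y)-G(x)\big)d\sigma_j(y).$$

By (16), the derivative of the last sum is $O(\sum t_j^{1-H})=o(1)$. For $|x|\le1$, this derivative varies between $0$ and $x$ by at most $C\sum t_j^{-H}\min(t_j,|x|)\le C|x|^\eta$. The other terms have uniformly Hölder derivatives, and $S'(0)=S_*'(0)+o(1)$. Thus there is a mode $U_1=U_*+o(1)$ such that

$$E^{(m)}(x)-E^{(m)}(0)=U_1(x)+O(|x|^{\kappa+\eta})+\sum_{i=1}^Mt_i^\kappa g_i(x/t_i)\qquad(|x|\le1). \tag{17}$$

Here

$$g_i(\xi)=\int\big(|\xi-y|^{2H}-|y|^{2H}-|\xi|^{2H}\big)\,d\tilde\sigma_i(y),$$

and $\tilde\sigma_i$ is $t_i^{2H-\kappa}$ times the image of $\sigma_i$ under $y\mapsto y/t_i$.

*Step 2. Separation of the scales.* Put $X_i=t_i^{2H-\kappa}\sum_l|c_{il}|$. Define $\bar\sigma_i$ and $\bar g_i$ like $\tilde\sigma_i$ and $g_i$, but with the $\zeta$'s in $\pi_{il}$ replaced by $0$. This moves the scaled arguments by at most $h_i$, where $h_i=t_M/t_i$ for $i<M$ and $h_M=t_{M+1}/t_M$. Directly from the definitions,

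$$|g_i-\bar g_i|\le CX_ih_i^\kappa\ \text{ on }[-1,1],\qquad |g_i(\xi)|\le CX_i(1+|\xi|)^{2H-\kappa}\ \text{ on }\mathbb R. \tag{18}$$

Both measures are supported in $[-1,1]$ and have densities bounded by $CX_i$. Translation by $\xi$ changes $\operatorname{sgn}(t)|t|^{2H-1}$ by $O(|\xi|^\kappa)$ in $L^1(-2,2)$. So the convolutions of these measures with $|t|^{2H}$ have $\kappa$-Hölder derivatives on $[-1,1]$, with constant $CX_i$. It follows that $g_i$ and $\bar g_i$ differ from their leading modes by $O(X_i|\xi|^{\kappa+\eta})$ there.

Let $V_i$ be the leading mode of $\bar g_i$. Evaluating (18) at $\xi=\pm h_i^{1/2}$ shows that the leading mode of $g_i$ is $V_i+O(X_ih_i^\eta)$. Define

$$U_{j+1}=U_j+V_j,\qquad v_j=U_j+\bar g_j,\qquad r_j=\varepsilon_j\Big(1+\sum_{i\le j}X_i\Big)+\sum_{i>j}\varepsilon_iX_i .$$

Thus $U_{j+1}$ is the leading mode of $v_j$.

Put $x=t_j\xi$ in (17) and divide by $t_j^\kappa$. For $i\le j$ we have $h_i\le\delta^{j^2}$. A term with $i<j$ therefore becomes $V_i(\xi)+O(\varepsilon_jX_i)$, and the term $i=j$ becomes $\bar g_j(\xi)+O(\varepsilon_jX_j)$. By (18), a term with $i>j$ is $O(X_i(t_i/t_j)^{2d})$. Hence

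$$t_j^{-\kappa}\big(E^{(m)}(t_j\xi)-E^{(m)}(0)\big)=v_j(\xi)+O(r_j)\qquad(|\xi|\le1). \tag{19}$$

*Step 3. Reduction to the two-point problems.* The interpolation conditions give $\int E^{(m)}d\pi_{jl}=0$. Insert (19), and replace the $\zeta$'s in $\pi_{jl}$ by $0$. The replacement costs $O(r_j)$, because $v_j$ is $\kappa$-Hölder with constant $C(|U_j|+X_j)$.

The function $v_j$ has the form in (12), with node $\operatorname{sgn}y_j$. Its measure is $\bar\sigma_j$ plus an atom at $0$ of mass $b_j-\bar\sigma_j(\mathbb R)$, where $b_j$ is the coefficient of $|x|^{2H}$ in $U_j$.

For $j<M$, Theorem 1 gives $t_j^{-\kappa}|E^{(m)}(0)|\le C^M\delta^{\kappa M^2}=O(\varepsilon_j)$. So $v_j$ satisfies the equations of $P_{m+1}(U_j)$ up to $O(r_j)$.

For $j=M$, we have

$$\bar\sigma_M(\mathbb R)=t_M^{2H-\kappa}\Big(c-\sum_{i<M}\sigma_i(\mathbb R)\Big).$$

If $H\le1/2$, this equals $b_M$. If $H>1/2$, it is $O(r_M)$ and $b_M=0$. The atom may therefore be dropped, and $t_M^{-\kappa}E^{(m)}(0)+v_M$ satisfies the equations of $P_k(U_M)$ up to $O(r_M)$.

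These are fixed nonsingular systems. So in each case the coefficients lie within $O(r_j)$ of those of the exact solution. In particular $X_j\le C(|U_j|+r_j)$, which gives

$$X_j\le C_1\Big(1+\sum_{i<j}X_i+\sum_{i\ge j}\varepsilon_iX_i\Big).$$

Put $B=4C_1+1$ and $Q=\max_jB^{-j}X_j$. Then $Q\le C_1+Q/4+C_1Q\sum_i\varepsilon_iB^i$. For small $\delta$ this yields $Q\le2C_1$, and so

$$r_j\le CB^j\varepsilon_j . \tag{20}$$

*Step 4. Conclusion.* For $j<M$, the mode $U_{j+1}$ is obtained from $U_j$ by the map of Theorem 2(b) or its reflection, up to $O(r_j)$. These maps are invertible, and they are diagonal in the values $U(\pm1)$. By (20), $\sum_jC^jr_j=o(1)$ for every fixed $C$. Therefore

$$U_M(\pm1)=\theta^{N_\pm}\big(A_\pm+o(1)\big).$$

If $H\neq1/2$, then $N_\pm=M-1$. If $H=1/2$, then $N_\pm$ counts the nodes $y_1,\dots,y_{M-1}$ of each sign.

Let $Y$ belong to the exact solution of $P_k(U_M)$, with node $\operatorname{sgn}y_M$. We claim that

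$$|Y^{(k)}(0)|\ge C^{-M}. \tag{21}$$

For $H\ne1/2$ the modes form a line, and this follows from Theorem 2(a). For $H=1/2$, the set of powers of $\theta$ has no accumulation point in $\mathbb R\setminus\{0\}$. So Assumption 2 gives

$$|\gamma_1A_\pm+\gamma_2\theta^jA_\mp|\ge C^{-1}\big(|\gamma_1A_\pm|+|\gamma_2\theta^jA_\mp|\big)\qquad(j\in\mathbb Z).$$

An inequality of this form survives the $o(1)$ changes in $A_\pm$, and (21) follows.

The function $t_M^{-\beta}E(t_M\xi)-Y(\xi)$ has $m$-th derivative $O(r_M)$ on $[-1,1]$. Its Newton divided differences on $\zeta_1/t_M,\dots,\zeta_m/t_M$ are also $O(r_M)$, since those of $E$ vanish, and those of $Y$ vanish after the arguments are moved by at most $h_M$. So this function is $O(r_M)$ in $C^m[-1,1]$. By (20) and (21),

$$E^{(k)}(x)=t_M^{\beta-k}\,Y^{(k)}(0)\,(1+o(1))\qquad(|x|\le t_{M+1}).$$

Let $W(x)=\prod_{l\le k}(x-\zeta_l)$. Grading gives $|W'(0)|=(s+o(1))|\zeta_2\cdots\zeta_k|$. Applying (8) with $l=k$ to $E-E^{(k)}(0)W/k!$, we find

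$$|E'(0)|=\Big(\frac{s}{k!}+o(1)\Big)\,|\zeta_2\cdots\zeta_k|\;t_M^{\beta-k}\,|Y^{(k)}(0)| .$$

Since $|\zeta_{k+1}|=\dots=|\zeta_{m+1}|=t_M$, this proves (15). □

## 4. RATES OF CONVERGENCE OF MATÉRN ALGORITHMS

The algorithm starts from $x_0,\dots,x_q$. Put

$$s_0=s-1,\qquad s_j=s\ \ (0<j<q),\qquad s_q=\beta-qs .$$

Equation (4) reads $t^{q+1}=\sum_js_jt^{q-j}$. Since $\sum s_j=\beta-1>1$, it has a unique positive root $p$, and $p>1$.

**Theorem 4** Under Assumption 1, a run that starts close enough to $\alpha$ and repeats no node converges to $\alpha$. Every run that converges to $\alpha$ and repeats no node has R-rate at least $p$.

*Proof.* Suppose that $x_{i-q},\dots,x_i\in[-L/4,L/4]$. By (6), $|E''|\le CL^{\nu-2}$ on $[-L,L]$, and $|T'(0)|=|E'(0)|\le C\rho_0^{\nu-1}$. For small $L$, therefore, $T''$ lies between $f''(0)/2$ and $2f''(0)$ on $[-L,L]$. So $T'$ has exactly one zero there, of modulus at most $\rho_0/2$. This is the zero nearest to $x_i$, and

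$$C^{-1}|E'(0)|\le|e_{i+1}|\le C|E'(0)|\le C\max_{0\le j\le q}|e_{i-j}|^{\nu-1}. \tag{22}$$

Since $\nu>2$, this gives local convergence, and $|e_i|^{1/i}\to0$ for every convergent run.

By (9) and (22), there is a constant $K>0$ with the following property. If $\epsilon_j$ is a decreasing sequence and $|e_{i-j}|\le\epsilon_{i-j}$ for $0\le j\le q$, then

$$|e_{i+1}|\le e^{Ki}\prod_{j=0}^q\epsilon_{i-j}^{\,s_j}.$$

Take $\epsilon_j=\exp(-K'j-cp^j)$, with $K'(\beta-2)>K$ and $c>0$. The right side is at most $\epsilon_{i+1}$ for all $i$ beyond an index that does not depend on $c$. As $|e_i|^{1/i}\to0$, a small enough $c$ gives $|e_j|\le\epsilon_j$ at $q+1$ consecutive indices beyond that one. By induction, the inequality holds from then on. □

The main result shows that $p$ cannot be improved. Its hypothesis on the first steps is of the kind used by Brent [3, section 3.7] for the exact order of polynomial interpolation.

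**Theorem 5** Under Assumptions 1 and 2, there is a $\delta_0>0$, independent of the memory $n\in\{q,q+1,\dots,\infty\}$, with the following property. If

$$|e_0|\le\delta_0,\qquad 0<|e_j|\le\delta_0|e_{j-1}|\quad(1\le j\le q+1), \tag{23}$$

then the run is well defined, repeats no node, and

$$\lim_{i\to\infty}p^{-i}\log\frac1{|e_i|}\quad\text{exists and lies in }(0,\infty).$$

In particular, its Q- and R-rates both equal $p$. Every neighborhood of $\alpha$ contains a nonempty open set of starts $(x_0,\dots,x_q)$ for which (23) holds.

*Proof.* Take $\delta$ from Theorem 3, small enough for (22) to apply. Put $\Delta_0=\ell_0$ and $\Delta_j=\ell_j-\ell_{j-1}$. Suppose that

$$\Delta_j\ge(j+1)^2\log(1/\delta)\qquad(0\le j\le i). \tag{24}$$

Then the nodes of iteration $i$ are $\delta$-graded, whatever $n$ is. By (9), (15) and (22), we have $e_{i+1}\ne0$, and the errors satisfy the difference relation

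$$\Big|\ell_{i+1}-\sum_{j=0}^qs_j\ell_{i-j}\Big|\le Ki , \tag{25}$$

with $K$ independent of $i$ and $n$.

Put $D_i=D-2K\sum_{l\le i}lp^{-l}$. Choose $D$ so large that $D_i\ge D/2$ and $Dp^i/2\ge(i+1)^2\log(1/\delta)$ for all $i$. Let $\delta_0=\exp(-Dp^{q+1})$.

By (23), $\Delta_j\ge D_jp^j$ for $j\le q+1$. Suppose that this holds up to some $i\ge q+1$. Then (24) holds, and we may subtract (25) at $i-1$ from (25) at $i$. This gives

$$\Delta_{i+1}\ge\sum_{j=0}^qs_j\Delta_{i-j}-2Ki\ge D_ip^{i+1}-2Ki\ge D_{i+1}p^{i+1}.$$

Hence (24) and (25) hold for all $i\ge q$, and $\ell_i\ge Dp^i/2$.

By (25),

$$\sum_i\ell_iz^i=\frac{R(z)}{1-\sum_js_jz^{j+1}},$$

with $R$ analytic in $|z|<1$. If $s\ge2$ then $s_0>0$, and if $s=1$ then $s_1,s_2>0$. In either case the only zero of the denominator in $|z|\le1/p$ is the simple zero $1/p$. So $p^{-i}\ell_i$ converges, and its limit is at least $D/2$.

Finally, let $D'$ be large and take any start with $|\ell_j-D'p^j|<1$ for $j\le q$. It satisfies (24) with $i=q$. Then (25) gives $\ell_{q+1}=D'p^{q+1}+O(1)$, and (23) follows. □

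**Corollary** Under Assumptions 1 and 2, the rate of the algorithm is exactly $p$ for every $n\ge q$, including $n=\infty$. For finite $n$, it is strictly smaller than the root of (2) if and only if $\nu<s(n+1)-\tfrac12$.

*Proof.* The first assertion combines Theorems 4 and 5. The weights $s_j$ are those of (2), truncated to the total $\beta-1$. Something is removed exactly when $\beta<s(n+1)$, which is the stated inequality. □

**Remark** For $s=1$, $n=4$ and $\nu=7/2$, every interpolant has $r+1=6$ continuous derivatives, as [1] requires. Yet the rate is $1.466$, whereas (2) gives $1.534$. So smoothness of each interpolant does not suffice for (2) without the uniform bounds assumed in [1].

Table 4.1 gives some roots of (4).

**TABLE 4.1**

| $\nu$ | $\beta$ | $p$ for $s=1$ | $p$ for $s=2$ |
|---|---|---|---|
| $9/4$ | $5/2$ | 1.191 | 1.366 |
| $5/2\le\nu<3$ | $3$ | 1.325 | 1.618 |
| $13/4$ | $7/2$ | 1.403 | 1.823 |
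| $7/2\le\nu<4$ | $4$ | 1.466 | 2 |
| $9/2\le\nu<5$ | $5$ | 1.534 | 2.148 |
| limit of (2) as $n\to\infty$ | | 1.618 | 2.414 |

## 5. CUBIC SPLINES AND THE CASE $\nu=3/2$

For $\nu=3/2$ and $s=1$, the root of (4) is $1$. We show that superlinear convergence does fail. The mechanism resembles the one found in [1, section 6] for the bracketing quadratic fit: the iterates stay on one side of $\alpha$, and a node on the other side keeps its influence forever. Here this happens although no bracketing rule is imposed.

**Theorem 6** Let $s=1$, $n=\infty$, $F=\emptyset$, $f\in C^4$ and $f'(\alpha)=0<f''(\alpha)$. Let $T$ be either

(i) the natural cubic spline interpolant, or

(ii) the interpolant for $\Phi(t)=(1+|t|)e^{-|t|}$, in which case assume $f''(\alpha)+f(\alpha)\ne0$.

Then there are an integer $k$ and a number $\lambda>0$ with the following property. Every neighborhood of $\alpha$ contains a nonempty open set of starts, of $2k+4$ points each, whose runs satisfy $\inf_i\lambda^{-i}|e_i|>0$.

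*Proof.* Take $\alpha=0$. Put $c=f''(0)$, and let $A=c$ in case (i) and $A=c+f(0)$ in case (ii). Consider nodes $z_0<\dots<z_N$ in $[-L,L]$, with $N\ge2$. Put $M_j=E''(z_j)$, $h_j=z_{j+1}-z_j$, and $Q=\max_{[z_0,z_N]}|E''|$. All estimates below are uniform in $N$.

In case (i), $T^{(4)}=0$ between the nodes and $T''=0$ at the extreme nodes. In case (ii), $T^{(4)}=2T''-T$ between the nodes and $T''\pm2T'+T=0$ at the extreme nodes. Also $|E|+|E'|=O(LQ)$ on $[z_0,z_N]$.

So in both cases $M_0$ and $M_N$ equal $A+O(L(1+Q))$, and $E''$ is within $O(L^2(1+Q))$ of its piecewise linear interpolant. The identity $[z_{j-1},z_j,z_{j+1}]E=0$ then gives the usual spline equations [2], with a small right side:

$$\omega_jM_{j-1}+2M_j+(1-\omega_j)M_{j+1}=O(L^2(1+Q)),\qquad\omega_j=\frac{h_{j-1}}{h_{j-1}+h_j}. \tag{26}$$

Taking the largest $|M_j|$ shows that $Q=O(1)$ for small $L$. Thus $|M_j|\le\frac12\max(|M_{j-1}|,|M_{j+1}|)+O(L)$ for $0<j<N$.

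Choose $k\ge1$ so that $B=(-\frac12)^kA$ lies in $[-c/10,0)$. Start with $k$ negative nodes $z_j\in(-L^{j+1},-L^{j+1}/2)$, $0\le j<k$, and $k+4$ nodes in $(0,L^{k+1})$. Let the newest point lie in $(0,z_{k+2}/5)$. We show by induction that every later point lies in $(0,z_{k+2}/5]$, with the nodes renumbered after each step.

For $1\le j\le k$ we have $\omega_j=1-O(L)$. So (26) gives $M_{k-1}=-2B+O(L)$ and $M_k=B+O(L)$. For $k\le j\le N$,

$$|M_j|\le\max\big(2^{k-j}|M_k|,\ 2^{j-N}|M_N|\big)+O(L),$$

as one sees at an index where the excess of $|M_j|$ over the maximum is largest. Since $N\ge2k+3$, we get $|M_{k+1}|,|M_{k+2}|\le|B|/2+O(L)$.

Consequently, for small $L$, we have $0.7c\le T''\le1.3c$ on $[z_{k-1},z_{k+2}]$, and $E''=B+O(L)$ on $[0,z_k]$. Therefore

$$-T'(0)=E'(z_k)-\int_0^{z_k}E''=-\frac{h_k}{6}\big(2M_k+M_{k+1}+O(L)\big)+z_k\big(|B|+O(L)\big).$$

This lies between $\frac15|B|z_{k+1}$ and $\frac65|B|z_{k+1}$. So $T'$ has exactly one zero $x^*$ in $[z_{k-1},z_{k+2}]$, and with $\lambda=|B|/(7c)$,

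$$\lambda z_{k+1}\le x^*\le z_{k+1}/5 .$$

This zero is within $z_{k+2}/5$ of the newest point, and every other zero is farther away. Hence it is the next iterate.

If $x^*=z_k$, the algorithm stays at this point forever, and the conclusion holds. Otherwise the old $z_{k+1}$ becomes the new $z_{k+2}$, which completes the induction. At each step the smallest positive node is multiplied by at least $\lambda$, and the theorem follows. □

## 6. CONCLUDING REMARKS

The independence of the rate from the interpolating function does not extend to Matérn kernels with long memory. Under our assumptions, the polynomial rate for $r$ pieces of data is kept only if $\nu\ge r-\frac12$. Raising $\nu$ from a half-integer toward the next integer gains nothing.

The results support the recommendation of two-point algorithms in [1]. With $\nu=5/2$, interpolating every value ever computed gives the rate of the three-point quadratic fit. Interpolating every value and slope gives the rate of the secant method on $f'$, while the cubic fit attains rate $2$ from two points. A kernel model may serve well for locating the minimizer, but a local fit can be asymptotically faster once it has been located.

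Our lower bounds hold on open sets of starting points, and we do not claim them for every start. We have not treated integer $\nu$, or $\nu<\max(2,s)$ apart from Theorem 6. A fixed length scale or a fixed constant mean reduces to our setting by a change of $x$ or $f$. Algorithms that re-estimate these quantities or add an exploration term, such as that of [8], are not covered.
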